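\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ad}{\operatorname{ad}}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}\newtheorem{remark}{Remark}

\title{The cost of dynamical stabilization at long periods\\ for systems with many degrees of freedom}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the least cost $\int_0^T\tr U$ of a $T$-periodic stiffness matrix $0\leq U(t)\leq MI$ that stabilizes $\ddot x+(U(t)-K)x=0$ in $\R^N$. Let $\omega^2>0$ be the largest eigenvalue of the symmetric matrix $K$, and $m$ its multiplicity. For $M=+\infty$ we prove that the cost tends to $2m\omega$ as $T\to+\infty$. The slower unstable modes, however numerous, are thus stabilized for free, while each of the fastest modes must be paid for in full. For $m=1$ and $M\geq5\omega^2$, the limit is the cost of the square pulse found by Lazarus and Tr\'elat for one degree of freedom. The proof combines an exact pole placement with a sharp determinant inequality for Jost matrices. We then relate the result to Lieb--Thirring inequalities and to the stabilization of several modes by a single field.
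\end{abstract}

\section{The optimal stabilization problem}\label{sec_pb}

Let $K$ be a real symmetric $N\times N$ matrix whose largest eigenvalue is $\omega^2$, with $\omega>0$. We set $E=\ker(K-\omega^2I)$ and $m=\dim E$, and we denote by $\Pi$ the orthogonal projector onto $E$. Nothing is assumed on the other eigenvalues. For $T>0$ and $M\in(\omega^2,+\infty]$, we consider the control system
\begin{subequations}\label{sys}
\begin{align}
&\ddot x(t)+(U(t)-K)\,x(t)=0,\qquad x(t)\in\R^N,\label{dyn}\\
&0\leq U(t)\leq MI,\qquad U(t+T)=U(t),\label{constr}
\end{align}
\end{subequations}
where the control $U$ is a bounded measurable function with values in symmetric matrices. We denote by $\Phi_U\in\mathrm{Sp}(2N,\R)$ the monodromy matrix, whose eigenvalues are the Floquet multipliers, and by $\rho(\Phi_U)$ its spectral radius. The control is \emph{stabilizing} if all solutions of \eqref{dyn} are bounded. The problem is to determine
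\begin{equation}\label{cost}
C_M(T)=\inf\bigg\{\int_0^T\tr U(t)\,dt\ \Big|\ U\text{ satisfies \eqref{constr} and is stabilizing}\bigg\}.
\end{equation}
A spring of stiffness $u$ acting along a unit vector $b$ contributes $u\,bb^\top$ to $U$, so $\tr U$ is the total stiffness supplied.

The case $N=1$ is the optimal dynamical stabilization problem of Lazarus and Tr\'elat \cite{LT1,LT2}, with $u_{\min}=-\omega^2$ and $u_{\max}=M-\omega^2$. They proved that the cheapest control admitting a nontrivial $T$-periodic solution is a square pulse of height $M$. As $T\to+\infty$, its width tends to $2t_1$ and its cost to $c_M$, where
\begin{equation}\label{def_cM}
\mu=\sqrt{M-\omega^2},\qquad t_1=\frac1\mu\arctan\frac\omega\mu,\qquad c_M=2Mt_1 .
\end{equation}
We set $c_\infty=\lim_{M\to+\infty}c_M=2\omega$. The conclusion of \cite{LT2} asks what happens with more degrees of freedom. Below, $\|\cdot\|$ is the operator norm.

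\begin{theorem}\label{main_thm}
\emph{(i)} Let $M\in(\omega^2,+\infty)$. There exists $\gamma>0$ such that, for every large enough $T$, some control $U$ satisfying \eqref{constr} has $2N$ distinct multipliers on the unit circle, and
\begin{equation}\label{close}
\int_0^T\big\|U(t)-M\mathbf 1_{[0,2t_1]}(t)\,\Pi\big\|\,dt\leq e^{-\gamma T}.
\end{equation}
In particular, $U$ is stabilizing.

\emph{(ii)} Assume that
\begin{equation}\label{H}
M=+\infty,\qquad\text{or}\qquad m=1\ \text{ and }\ M\geq5\omega^2 .
\end{equation}
For every $c<mc_M$ there exists $\delta>0$ such that, for every large enough $T$, all controls satisfying \eqref{constr} and $\int_0^T\tr U\leq c$ have $\rho(\Phi_U)\geq\delta e^{\omega T}$.

\emph{(iii)} Under \eqref{H},
\begin{equation}\label{limit}
\lim_{T\to+\infty}C_M(T)=m\,c_M .
\end{equation}
In particular, $C_\infty(T)\to2m\omega$ for every $K$ as above.
\end{theorem}

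\begin{remark}
Let $\omega_1\geq\omega_2\geq\cdots$ be the unstable rates, i.e., the square roots of the positive eigenvalues of $K$. For $M=+\infty$, stabilizing the modes separately costs $2\sum_j\omega_j$ in the limit. By Theorem \ref{main_thm}, all terms with $\omega_j<\omega$ can be saved, thanks to an exponentially small coupling. No coupling, small or large, saves anything on the terms with $\omega_j=\omega$. The threshold is abrupt: below it, the growth rate $\frac1T\ln\rho(\Phi_U)$ cannot be lowered by more than $O(1/T)$.
\end{remark}

\begin{remark}
The condition $m=1$ is generic, and the experiment of \cite{LT1,LT2} has $M\approx19\,\omega^2$. When \eqref{H} fails we do not determine the limit. Since $C_M\geq C_\infty$, Theorem \ref{main_thm} still places all limit points of $C_M(T)$ in $[2m\omega,mc_M]$.
\end{remark}

\section{Proof of Theorem \ref{main_thm}}

Using $2\omega t$ as the time variable divides $K$, $U$ and $M$ by $4\omega^2$, and divides the cost and $c_M$ by $2\omega$. In the proof of (ii), which occupies Sections \ref{sec_first} to \ref{sec_bounded}, we therefore assume that $\omega=\frac12$, so that $c_\infty=1$. Part (i) is proved in Sections \ref{sec_pert} and \ref{sec_constr}.

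\subsection{First reduction: the Jost matrix}\label{sec_first}

\paragraph{Notation.}
The function $y=e^{-t/2}x$ solves
\begin{equation}\label{eq_y}
\ddot y+\dot y+\big(\tfrac14I-K+U\big)y=0 .
\end{equation}
Let $G(t,s)$ be the matrix solution with $G(s,s)=0$ and $\partial_tG(s,s)=I$. For $U=0$ it equals $k(t-s)$, where $k(t)=e^{-t/2}\sinh(t\sqrt K)/\sqrt K$ is defined by its power series in $K$. For $\xi\in E$, let $y_\xi$ be the solution with $y_\xi(0)=\xi$ and $\dot y_\xi(0)=0$. Then
\begin{equation}\label{volterra}
\begin{split}
y_\xi(t)&=\xi-\int_0^tk(t-r)U(r)y_\xi(r)\,dr,\\
G(t,s)&=k(t-s)-\int_s^tk(t-r)U(r)G(r,s)\,dr .
\end{split}
\end{equation}
The \emph{Jost matrix} $a(U):E\to E$ is defined by
\begin{equation}\label{def_a}
a(U)\xi=\Pi\big(y_\xi(T)+\dot y_\xi(T)\big)=\xi-\Pi\int_0^TU(t)y_\xi(t)\,dt .
\end{equation}
If the control is switched off after time $T$, then $\Pi y_\xi(t)\to a(U)\xi$ as $t\to+\infty$.

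\begin{lemma}\label{lem_jost}
Let $c>0$. Let $U$ be $T$-periodic and symmetric, not necessarily nonnegative, with $\int_0^T\|U\|\leq c$. After a shift in time that depends only on the function $\|U(\cdot)\|$,
$$
e^{-T/2}\rho(\Phi_U)=\rho(a(U))+o(1)
$$
as $T\to+\infty$, uniformly with respect to $U$.
\end{lemma}

\begin{proof}
Let $\Psi(t,s)$ be the propagator of \eqref{eq_y} in the variables $(y,\dot y)$. The matrix $\Psi(T,0)$ is conjugate to $e^{-T/2}\Phi_U$, and its spectrum is invariant under shifts of $U$. For $U=0$, the propagator is bounded for $t\geq s$ and converges, as $t-s\to+\infty$, to the projector
$$
Q(y,\dot y)=(\Pi(y+\dot y),0).
$$
By the Gronwall lemma, $\Psi(t,s)$ is uniformly bounded for $0\leq t-s\leq T$.

Divide the period into $\lfloor\sqrt T\rfloor$ equal intervals. On one of them the integral of $\|U\|$ is at most $c/\lfloor\sqrt T\rfloor$. We take its midpoint as the origin of time, and set $L=\sqrt T/2$. By the Duhamel formula, $\Psi(L,0)$ and $\Psi(T,T-L)$ are both equal to $Q+o(1)$. Hence $\Psi(T,0)=Q\Psi(T-L,L)Q+o(1)$, and therefore
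$$
\Psi(T,0)=Q\Psi(T,0)Q+o(1).
$$
By \eqref{def_a}, $Q\Psi(T,0)Q$ has the same nonzero eigenvalues as $a(U)$. The lemma follows, since $\rho$ is uniformly continuous on bounded sets.
\end{proof}

A stabilizing control of bounded cost thus has an almost nilpotent Jost matrix, and we have to bound $\rho(a(U))$ from below.

\subsection{Second reduction: impulses and identical modes}\label{sec_second}

In this subsection we only assume that $K\leq\frac14I$, so $E=\ker(K-\frac14I)$ may be trivial.

\paragraph{Impulsive controls.}
We allow controls $U=\sum_{i=1}^nU_i\delta_{s_i}$ with $s_1<\cdots<s_n$ and $U_i\geq0$. This means that $\dot y$ jumps by $-U_iy(s_i)$ at time $s_i$, and the integrals in \eqref{volterra} and \eqref{def_a} become sums.

Given a bounded control $U\geq0$ on a compact interval, cut the interval into $n$ equal parts and place at the midpoint of each part the integral $U_i$ of $U$ over it. On each part the two propagators differ by $O(n^{-2})$, so the total propagators converge as $n\to+\infty$. Moreover $\sum\tr U_i=\int\tr U$ and $\sum\|U_i\|\leq\int\|U\|$. It will therefore suffice to prove Lemma \ref{lem_contr} and Proposition \ref{prop_det} for impulsive controls.

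\paragraph{Identical modes.}
The next lemma replaces the slower modes by additional copies of the fastest one.

\begin{lemma}\label{lem_dil}
Let $s_0<\cdots<s_{n+1}$. There exist an integer $d$ and linear isometries $J_i:\R^N\to\R^d$, all having the same restriction $J$ to $E$, such that
$$
k(s_i-s_l)=\big(1-e^{-(s_i-s_l)}\big)J_i^\top J_l\qquad\text{for }0\leq l\leq i\leq n+1 .
$$
\end{lemma}

\begin{proof}
Let $(e_j)$ be an orthonormal basis with $Ke_j=\kappa_je_j$. Then $k(t)e_j=(1-e^{-t})\varphi_{\kappa_j}(t)e_j$, where
$$
\varphi_\kappa(t)=\frac{\sinh(t\sqrt\kappa)}{2\sqrt\kappa\,\sinh(t/2)}=\prod_{l\geq1}\bigg(4\kappa+\frac{1-4\kappa}{1+t^2/(2\pi l)^2}\bigg).
$$
This function is even and $\varphi_\kappa(0)=1$. It is also positive definite, a fact familiar in matrix analysis (see \cite{BP}). Indeed, for $0\leq\kappa\leq\frac14$ each factor is positive definite. For $\kappa<0$, $\varphi_\kappa$ is the product of $\varphi_0$ and of the positive definite function $\sin(t\sqrt{-\kappa})/(t\sqrt{-\kappa})$.

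Hence there are unit vectors $f_{j,i}\in\R^{n+2}$ such that $\langle f_{j,i},f_{j,l}\rangle=\varphi_{\kappa_j}(s_i-s_l)$. They do not depend on $i$ when $\kappa_j=\frac14$, because $\varphi_{1/4}=1$. We set $J_ie_j=e_j\otimes f_{j,i}$.
\end{proof}

Let $s_0$ and $s_{n+1}$ be the initial and final times. Consider in $\R^d$ the system with $\tilde K=\frac14I$ and with the impulses $\tilde U_i=J_iU_iJ_i^\top$, which have the same traces and norms as the $U_i$. Multiplying its equations \eqref{volterra} at time $s_i$ by $J_i^\top$, we obtain by induction on $i$ (with $s_0=0$ in the first identity)
\begin{equation}\label{compress}
y_\xi(s_i)=J_i^\top\tilde y_{J\xi}(s_i),\qquad G(s_i,s_0)=J_i^\top\tilde G(s_i,s_0)J_0 .
\end{equation}
Since $J^\top J_i=\Pi$, we also get
\begin{equation}\label{compress_a}
a(U)=J^\top a(\tilde U)J .
\end{equation}

The new system is explicit. Let $Y$ be a matrix solution and let $Z=-\dot Y$. An impulse acts by $(Y,Z)\mapsto(Y,Z+\tilde U_iY)$. A \emph{pause} of duration $\Delta$, during which there is no control, acts by
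\begin{equation}\label{pause}
W_\Theta(Y,Z)=\big(Y-(I-\Theta)Z,\ \Theta Z\big)
\end{equation}
with $\Theta=e^{-\Delta}I$. The matrix $a(\tilde U)$ is the final value of $Y$ when one starts from $(I,0)$, applies the impulses and the pauses between them, and ends with $W_0$.

\begin{lemma}\label{lem_contr}
If $U\geq0$ and $\int_s^t\|U\|\leq2$, then $\|G(t,s)\|\leq1-e^{-(t-s)}$. If moreover $s=0$, then $|y_\xi(t)|\leq|\xi|$ for every $\xi\in E$.
\end{lemma}

\begin{proof}
By \eqref{compress} it suffices to treat the explicit system. Each pause is a convex combination $W_{\theta I}=\theta\,\mathrm{id}+(1-\theta)W_0$ of the identity and of the \emph{reset} $W_0(Y,Z)=(Y-Z,0)$. We expand the evolution accordingly, as a convex combination of compositions of impulses and resets.

Starting from a state $(Y,0)$, the matrix $Y$ does not change until the next reset. This reset produces $((I-P)Y,0)$, where $P$ is the sum of the impulses received meanwhile. Since $0\leq P\leq2I$, the norm of $Y$ never increases. This gives the bound on $y_\xi$.

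For $G$, the initial state is $(0,-I)$. It stays unchanged until the first reset, which turns it into $(I,0)$. The term without any reset has weight $e^{-(t-s)}$ and contributes $Y=0$. All other terms have $\|Y\|\leq1$.
\end{proof}

\subsection{A sharp determinant inequality}\label{sec_det}

Lemma \ref{lem_contr} stops at the cost $2$, whereas we have to reach the cost $m$. This is a real difficulty: impulses of strength larger than $2$ amplify solutions, and $\|a(U)\|$ can grow exponentially with the cost. We therefore count large singular values logarithmically, by means of the increasing concave function
$$
h(\sigma)=\sigma\quad\text{if }0\leq\sigma\leq1,\qquad h(\sigma)=1+\ln\sigma\quad\text{if }\sigma\geq1 .
$$
For a square matrix $X$ with singular values $\sigma_1(X)\geq\sigma_2(X)\geq\cdots$, we set $H(X)=\sum_ih(\sigma_i(X))$. Rotfel'd's inequality \cite{Rotfeld,Thompson} states that $H(X+X')\leq H(X)+H(X')$; it holds for every nondecreasing concave function $h$ on $[0,+\infty)$ with $h(0)=0$.

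\begin{lemma}\label{lem_prod}
If $Y$ is a finite product of matrices $I-\lambda_ie_ie_i^\top$ with $\lambda_i\geq0$ and $|e_i|=1$, then $H(I-Y)\leq\sum_i\lambda_i$.
\end{lemma}

\begin{proof}
Let $F=I-\lambda ee^\top$ be one more factor, and let $X=I-Y$. Then $I-FY=FX+\lambda ee^\top$, so
$$
H(I-FY)\leq H(FX)+h(\lambda).
$$
By induction, it suffices to bound the right-hand side by $H(X)+\lambda$. If $\lambda\leq2$, this follows from $\|F\|\leq1$ and $h(\lambda)\leq\lambda$.

Let $\lambda>2$. By continuity we may assume that $X$ is invertible. The singular values of $F$ are $\lambda-1,1,\ldots,1$. Hence $\sigma_i(FX)\geq\sigma_i(X)$ for every $i$, and $h'(\sigma)\leq1/\sigma$ gives
$$
H(FX)-H(X)\leq\sum_i\ln\frac{\sigma_i(FX)}{\sigma_i(X)}=\ln|\det F|=\ln(\lambda-1).
$$
It remains to check that $\ln(\lambda-1)+1+\ln\lambda\leq\lambda$, that is, $r^2+r\leq e^r$ for $r=\lambda-1$. This holds because $e^r-r-r^2\geq1-\frac{r^2}2+\frac{r^3}6\geq\frac13$ for $r\geq0$.
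\end{proof}

\begin{proposition}\label{prop_det}
Let $U\geq0$ and $S=\int_0^T\tr U$. Then
\begin{equation}\label{det_ineq}
h\big(|\det(I-a(U))|^{1/m}\big)\leq\frac Sm .
\end{equation}
In particular, if $S\leq m$, then $|\det(I-a(U))|\leq(S/m)^m$ and $\rho(a(U))\geq1-S/m$.
\end{proposition}

\begin{proof}
We may assume that $U$ is impulsive. By \eqref{compress_a},
$$
\det(I-a(U))=\mathcal D:=\det\big(J^\top(I-Y_{\mathrm f})J\big),
$$
where $Y_{\mathrm f}$ is the final value of $Y$ in the explicit system. We modify the pauses in chronological order, replacing each matrix $\Theta$ in \eqref{pause} by an orthogonal projector, without decreasing $|\mathcal D|$. We maintain the following property.
\begin{quote}
$(*)$ The current state is $(Y,PY)$, where $P\geq0$ is symmetric, $Y$ is a product as in Lemma \ref{lem_prod}, and $\tr P+\sum\lambda_i$ is the total trace of the impulses received so far.
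\end{quote}
It holds for the initial state $(I,0)$. An impulse preserves it, since it replaces $P$ by $P+\tilde U_i$.

Consider the next pause. Let $(e_l)$ be an orthonormal eigenbasis of $P$, with eigenvalues $p_l$, and allow $\Theta=\sum_l\theta_le_le_l^\top$ with $(\theta_l)\in[0,1]^d$. This family contains the original value of $\Theta$. The later evolution acts by left multiplications, so there are matrices $L_1,L_2$, independent of $\Theta$, such that
$$
Y_{\mathrm f}=L_1\big(Y-(I-\Theta)PY\big)+L_2\Theta PY .
$$
Each $\theta_l$ multiplies a fixed matrix of rank at most one. Hence $\mathcal D$ is affine in each $\theta_l$ separately, and $|\mathcal D|$ attains its maximum at a vertex of the cube. We choose such a vertex. Then $\Theta$ is a projector commuting with $P$, and the new state is $(Y',\Theta PY)$, where
$$
Y'=\big(I-(I-\Theta)P\big)Y=\prod_{l:\ \theta_l=0}\big(I-p_le_le_l^\top\big)\,Y .
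$$
Since $\Theta P(I-\Theta)P=0$, we have $\Theta PY=\Theta PY'$. Thus $(*)$ holds again, with $P'=\Theta P$. The same computation applies to the last map $W_0$, which we do not modify, and after which $P=0$.

At the end, $Y_{\mathrm f}$ is a product as in Lemma \ref{lem_prod} with $\sum\lambda_i=S$. Writing $\sigma_i=\sigma_i(I-Y_{\mathrm f})$, we have $|\det(I-a(U))|\leq\sigma_1\cdots\sigma_m$ because $J$ is an isometry. The function $t\mapsto h(e^t)$ is increasing and convex, so
$$
h\big(|\det(I-a(U))|^{1/m}\big)\leq\frac1m\sum_{i=1}^mh(\sigma_i)\leq\frac Sm .
$$
If $S\leq m$, this says that $|\det(I-a(U))|\leq(S/m)^m$. Some eigenvalue of $a(U)$ then lies within $S/m$ of $1$.
\end{proof}

\subsection{The lower bound for bounded controls}\label{sec_bounded}

Here $M<+\infty$. We begin with a quantitative form, on the line, of the optimality of the square pulse of \cite{LT1}.

\begin{lemma}\label{lem_scalar}
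Let $N=1$, $0\leq u\leq M$ and $\sigma=\int_0^Tu<c_M$. Then $a(u)\geq e^{-t_1}(c_M-\sigma)$.
\end{lemma}

\begin{proof}
Let $y$ solve $\ddot y+\dot y+uy=0$ with $y(0)=1$ and $\dot y(0)=0$. As long as $y>0$, the function $r=-\dot y/y$ satisfies $\dot r=u-r(1-r)$ and $r(0)=0$, so $r\geq0$. Set
$$
F(r)=\int_0^r\frac{M\,ds}{M-s(1-s)} .
$$
Since $M-s(1-s)=\mu^2+(s-\frac12)^2$, we have $F(1)=c_M$. While $r\leq1$,
$$
u-\frac d{dt}F(r)=\frac{(M-u)\,r(1-r)}{M-r(1-r)}\geq0 .
$$
By continuation, $r(t)\leq F^{-1}(\int_0^tu)<1$ and $y(t)>0$ on all of $[0,T]$. Now $\frac d{dt}\ln(y+\dot y)=-u/(1-r)$, whence
$$
-\ln a(u)\leq\int_0^\sigma\frac{ds}{1-F^{-1}(s)} .
$$
Equality holds for $u_*=M\mathbf 1_{[0,\sigma/M]}$. Therefore $a(u)\geq a(u_*)$.

For the constant control $M$, the solution is $y_*(t)=e^{-t/2}\cos(\mu(t-t_1))/\cos(\mu t_1)$. On $[0,2t_1]$ it decreases from $1$ to $e^{-t_1}$, and $y_*+\dot y_*$ vanishes at $2t_1$. Thus
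$$
a(u_*)=(y_*+\dot y_*)(\sigma/M)=M\int_{\sigma/M}^{2t_1}y_*(t)\,dt\geq e^{-t_1}(c_M-\sigma),
$$
as claimed.
\end{proof}

\begin{proposition}\label{prop_bounded}
Let $\frac54\leq M<+\infty$, $0\leq U\leq MI$ and $S=\int_0^T\|U\|<c_M$. Then, for every unit vector $\xi\in E$,
$$
\langle\xi,a(U)\xi\rangle\geq e^{-t_1}(c_M-S).
$$
\end{proposition}

\begin{proof}
With $\phi=\mu t_1$, we have $t_1=2\phi\tan\phi$ and $c_M=2\phi/\sin2\phi$, and both increase with $\phi$. The assumption on $M$ means that $\tan\phi\leq\frac12$. Since $\arctan\frac12<0.464$, we get $c_M<1.16$ and $e^{t_1}<1.6$. In particular,
\begin{equation}\label{numeric}
c_M<2e^{-t_1}<2 .
\end{equation}

Switch off the control after time $T$. In the decomposition $\R^N=\R\xi\oplus\xi^\perp$, the matrix $K$ is block diagonal, and we write
$$
U=\begin{pmatrix}u&g^\top\\ g&U'\end{pmatrix},\qquad y_\xi=\begin{pmatrix}y_1\\ y'\end{pmatrix},\qquad\sigma=\int_0^Tu\leq S .
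$$
From $U^2\leq\|U\|\,U$ we get $|g|^2\leq u(\|U\|-u)$. By the Cauchy--Schwarz inequality,
$$
\Big(\int_0^T|g|\Big)^2\leq\sigma(S-\sigma).
$$
By \eqref{numeric}, Lemma \ref{lem_contr} applies to the full system and to its two diagonal blocks. It first gives $|y_1|\leq1$. The component $y'$ solves the equation of the second block with zero initial data and source $-gy_1$, so $|y'(t)|\leq\int_0^t|g|$ by the Duhamel formula. The component $y_1$ solves the scalar equation with control $u$ and source $-g^\top y'$. Using the Duhamel formula again and letting $t\to+\infty$, we obtain
$$
|\langle\xi,a(U)\xi\rangle-a(u)|\leq\int_0^T|g|\,|y'|\leq\frac12\Big(\int_0^T|g|\Big)^2\leq\frac\sigma2(S-\sigma).
$$
Lemma \ref{lem_scalar} now yields
$$
\langle\xi,a(U)\xi\rangle\geq e^{-t_1}(c_M-S)+(S-\sigma)\Big(e^{-t_1}-\frac\sigma2\Big),
$$
and the last term is nonnegative by \eqref{numeric}.
\end{proof}

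\subsection{Small perturbations of the monodromy}\label{sec_pert}

We turn to (i), and $\omega>0$ is again arbitrary. We need to realize any small symplectic perturbation of the monodromy by a small change of stiffness. The bracket computation below is the one behind Franks' lemma for geodesic flows (see \cite{Contreras,Lazrag}). We keep track of the loss when eigenvalues collide.

\begin{lemma}\label{lem_franks}
Let $D_\eta$ be a diagonal $n\times n$ matrix, affine in $\eta$, whose diagonal entries are distinct for $\eta>0$. Let $A_\eta=\left(\begin{smallmatrix}0&I\\ D_\eta&0\end{smallmatrix}\right)$. There exists an integer $p$ with the following property. For every small enough $\eta>0$ and every $R\in\mathrm{Sp}(2n,\R)$ with $\|R-I\|\leq\eta^p$, there is a continuous symmetric matrix $V$ on $[0,1]$, with $\|V(t)\|\leq\eta$, such that the propagator of $\ddot x+(V-D_\eta)x=0$ over $[0,1]$ is $e^{A_\eta}R$.
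\end{lemma}

\begin{proof}
We drop the index $\eta$. Write the propagator as $e^A\exp\mathcal F(V)$, with $\mathcal F(V)\in\mathfrak{sp}(2n,\R)$ and $\mathcal F(0)=0$. The map $\mathcal F$ is smooth on a fixed ball of $C^0$, with a second derivative that is bounded uniformly in $\eta\in[0,1]$. Its differential at $0$ is
$$
LV=-\int_0^1e^{-t\ad A}B_{V(t)}\,dt,\qquad B_V=\begin{pmatrix}0&0\\ V&0\end{pmatrix}.
$$
A linear form vanishing on the range of $L$ vanishes on $(\ad A)^jB_V$ for all $j\geq0$ and all symmetric $V$. For $j=1,2,3$, these matrices are
$$
\begin{pmatrix}V&0\\0&-V\end{pmatrix},\quad
\begin{pmatrix}0&-2V\\ DV+VD&0\end{pmatrix},\quad
\begin{pmatrix}DV+3VD&0\\0&-VD-3DV\end{pmatrix}.
$$
The skew-symmetric part of $DV+3VD$ is $VD-DV$, which can be any skew-symmetric matrix when $\eta>0$. Together with the $B_V$, these matrices thus span $\mathfrak{sp}(2n,\R)$, and $L$ is onto.

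Let $L^*$ be the $L^2$ adjoint of $L$. It is uniformly bounded as a map into $C^0$. The function $\eta\mapsto\det(LL^*)$ is analytic on $\R$ and positive for $\eta>0$, so it vanishes at most to finite order at $0$. Hence the right inverse $L^\dagger=L^*(LL^*)^{-1}$ has norm at most $\eta^{-b}$, for some integer $b\geq0$ and all small $\eta$.

The map $X\mapsto\mathcal F(L^\dagger X)-X$ vanishes at $0$ and has derivative $O(\eta^{-2b}\|X\|)$. It is therefore $\frac12$-Lipschitz on the ball $\|X\|\leq\eta^{2b+1}$, on which $\|L^\dagger X\|_{C^0}\leq\eta$. By the contraction principle, the image of this ball under $\mathcal F\circ L^\dagger$ contains the ball of half its radius. We take $p=2b+2$.
\end{proof}

Next, we choose $R$ so that its effect on the multipliers can be computed exactly. Let $\Omega((x,v),(x',v'))=\langle x,v'\rangle-\langle v,x'\rangle$ be the symplectic form. The modes are indexed by $m,\ldots,q$, as they will be in the next subsection.

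\begin{lemma}\label{lem_poly}
Let $\Phi=\Phi_m\oplus\cdots\oplus\Phi_q$ be a direct sum of $n=q-m+1$ matrices of $\mathrm{SL}(2,\R)$, with traces $\tau_j$. Let $z_j$ be a vector in the phase plane of the mode $j$, and set $\beta_j=\Omega(z_j,\Phi_jz_j)$ and $z'=z_{m+1}+\cdots+z_q$. For every $\lambda\in\R$, the map
$$
Rz=z+\Omega(z_m,z)(z'+\lambda z_m)+\Omega(z',z)z_m
$$
is symplectic and, with $w=\zeta+\zeta^{-1}$,
\begin{equation}\label{charpoly}
\zeta^{-n}\det(\zeta I-\Phi R)=\bigg(w-\tau_m-\lambda\beta_m-\sum_{j=m+1}^q\frac{\beta_m\beta_j}{w-\tau_j}\bigg)\prod_{j=m+1}^q(w-\tau_j).
\end{equation}
\end{lemma}

\begin{proof}
The bilinear form $\Omega((R-I)\cdot,\cdot)$ is symmetric, and $(R-I)^2=0$ since $\Omega(z_m,z')=0$. Hence $R=\exp(R-I)$ is symplectic.

Let $\Gamma=(\zeta I-\Phi)^{-1}\Phi$. Its block of index $j$ is $(\zeta\Phi_j-I)/(\zeta^2-\tau_j\zeta+1)$, so
$$
g:=\Omega(z_m,\Gamma z_m)=\frac{\beta_m}{w-\tau_m},\qquad g':=\Omega(z',\Gamma z')=\sum_{j=m+1}^q\frac{\beta_j}{w-\tau_j},
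$$
while $\Omega(z_m,\Gamma z')=\Omega(z',\Gamma z_m)=0$. Since $R-I$ is a sum of two terms of rank at most one,
$$
\det\big(I-\Gamma(R-I)\big)=\det\begin{pmatrix}1-\lambda g&-g\\-g'&1\end{pmatrix}=1-\lambda g-gg' .
$$
It remains to multiply by $\zeta^{-n}\det(\zeta I-\Phi)=\prod_{j=m}^q(w-\tau_j)$.
\end{proof}

\subsection{Construction of the stabilizing control}\label{sec_constr}

Once a fastest mode has been stabilized, its monodromy has a bounded trace but a norm of order $e^{\omega T}$. The factor $\beta_m$ in \eqref{charpoly} can then be of this size, and it amplifies a tiny coupling enough to overcome all slower modes.

This is related to a principle of smooth dynamics: without a dominated splitting, small perturbations can mix the Lyapunov exponents of long periodic orbits (see Bochi and Bonatti \cite{BB} and the references therein). The perturbations in \cite{BB} are general linear maps, small in the uniform norm. Here they must be stiffness matrices with a small integral over the whole period.

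\paragraph{Step 1: a diagonal control.}
We may assume that $K=\diag(\kappa_1,\ldots,\kappa_N)$ with $\kappa_1\geq\cdots\geq\kappa_N$. Let $q\geq m$ be the number of positive $\kappa_j$. Set $\eta=e^{-2\gamma T}$, where $\gamma\in(0,\omega/2)$ will be chosen below, and $\omega_j=\sqrt{\kappa_j-j\eta}$ for $j\leq q$. Throughout, $T$ is large and constants do not depend on it. We define $U^0=\diag(u_1,\ldots,u_N)$ on $[0,T]$ as follows:
\begin{itemize}
\item for $j\leq m$, $u_j=M$ on $[1,1+\ell_j]$ and $u_j=j\eta$ elsewhere;
\item for $m<j\leq q$, $u_j=j\eta$;
\item for $j>q$, $u_j$ is a constant in $(0,\eta]$.
\end{itemize}
Let $\Phi_j$ be the monodromy of the mode $j$, and $\tau_j$ its trace.

For $j>q$ we have $\tau_j=2\cos(T\sqrt{u_j-\kappa_j})$. We choose the constants $u_j$ so that these traces are distinct and lie in $(-2,2)$. We then pick distinct numbers $w_1,\ldots,w_N\in(-2,2)$ with $w_j=\tau_j$ for $j>q$.

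For $j\leq m$, uniformly for bounded $\ell_j$,
\begin{equation}\label{trace}
\begin{split}
\frac{\tau_j}{\cosh(\omega_j(T-\ell_j))}&=2\cos(\mu\ell_j)+\Big(\frac{\omega_j}\mu-\frac\mu{\omega_j}\Big)\sin(\mu\ell_j)\tanh(\omega_j(T-\ell_j))\\
&=\frac{2\sin(\mu(2t_1-\ell_j))}{\sin(2\mu t_1)}+O(\eta).
\end{split}
\end{equation}
Since $e^{-\omega T}\leq\eta$, the intermediate value theorem provides $\ell_j=2t_1+O(\eta)$ such that $\tau_j=w_j$. If $q=m$, we take $U=U^0$ and go to Step 3.

\paragraph{Step 2: the slower unstable modes.}
Assume that $q>m$, and set $n=q-m+1$ and $\nu=\sqrt{\kappa_{m+1}}<\omega$. We apply Lemma \ref{lem_poly} to the modes $m,\ldots,q$.

The matrix $\Phi_m$ is the product of a bounded matrix of $\mathrm{SL}(2,\R)$ and of the hyperbolic flow of rate $\omega_m=\omega+O(\eta)$ during the time $T-1-\ell_m$. Hence $\|\Phi_m\|\geq C^{-1}e^{\omega T}$. Since $\Phi_m-\frac{\tau_m}2I$ is traceless, the bilinear form $\Omega(\cdot,(\Phi_m-\frac{\tau_m}2I)\cdot)$ is symmetric. We can thus choose a unit vector $z_m$ such that
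\begin{equation}\label{gain}
|\beta_m|\geq\|\Phi_m\|-1\geq(2C)^{-1}e^{\omega T}.
\end{equation}

In the rest of this step, $j$ and $l$ range over $m+1,\ldots,q$. We have $2<\tau_j=2\cosh(\omega_jT)\leq2e^{\nu T}$. For $l\neq j$ we have $|\omega_j-\omega_l|\geq\eta/(2\omega)$. For large $T$ this gives $|\ln(\tau_j/\tau_l)|\geq\eta$, and thus $|\tau_j-\tau_l|\geq\eta\tau_j/2$. Let $\chi(w)=\prod_{i=m}^q(w-w_i)$. In the partial fraction expansion
$$
\frac{\chi(w)}{\prod_j(w-\tau_j)}=w+r_0+\sum_j\frac{r_j}{w-\tau_j},\qquad r_j=\frac{\chi(\tau_j)}{\prod_{l\neq j}(\tau_j-\tau_l)},
$$
we therefore have $r_0=O(e^{\nu T})$ and $r_j=O(\eta^{-n}\tau_j^2)$. The right-hand side of \eqref{charpoly} equals $\chi(w)$ as soon as
$$
\lambda=-\frac{\tau_m+r_0}{\beta_m},\qquad\beta_j=-\frac{r_j}{\beta_m}.
$$
For $z_j=(x,v)$, one computes $\beta_j=\sinh(\omega_jT)(\omega_jx^2-v^2/\omega_j)$. This form takes both signs, so any prescribed value of $\beta_j$ is reached with $|z_j|^2=O(|\beta_j|/\tau_j)$. By \eqref{gain},
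$$
\|R-I\|\leq2|z'|+|\lambda|=O\big(\eta^{-n/2}e^{-(\omega-\nu)T/2}\big).
$$

Let $p$ be given by Lemma \ref{lem_franks} for $D_\eta=\diag(\kappa_i-i\eta)_{m\leq i\leq q}$, and choose $\gamma$ so that $2\gamma(2p+n)<\omega-\nu$. Then $\|R-I\|\leq\eta^p$ for large $T$. Let $V$ be given by that lemma, extended by zero to the other modes and to $(1,T]$, and set $U=U^0+V$. On $[0,1)$, the entries $u_m,\ldots,u_q$ lie between $\eta$ and $N\eta$, and $\|V\|\leq\eta$. Hence $0\leq U\leq MI$. The monodromy of the modes $m,\ldots,q$ is now $(\Phi_m\oplus\cdots\oplus\Phi_q)R$, and the other modes are unaffected.

\paragraph{Step 3: multipliers and cost.}
In both cases,
$$
\det(\zeta I-\Phi_U)=\prod_{j=1}^N(\zeta^2-w_j\zeta+1).
$$
This polynomial has $2N$ distinct roots on the unit circle. After a shift of one unit of time, the left-hand side of \eqref{close} is $O(\eta T)$, which is less than $e^{-\gamma T}$ for large $T$. This proves (i).

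\subsection{End of the proof}

Let $\omega=\frac12$ and $\int_0^T\tr U\leq c<mc_M$. Since $\|U\|\leq\tr U$, Lemma \ref{lem_jost} applies. If $M=+\infty$, then $\rho(a(U))\geq1-c/m$ by Proposition \ref{prop_det}. If $m=1$ and $\frac54\leq M<+\infty$, then $\rho(a(U))\geq e^{-t_1}(c_M-c)$ by Proposition \ref{prop_bounded}. This proves (ii).

A stabilizing control has $\rho(\Phi_U)=1$, so (ii) gives $\liminf C_M(T)\geq mc_M$ under \eqref{H}. For finite $M$, (i) gives $\limsup C_M(T)\leq mc_M$. This bound extends to $M=+\infty$, because $C_\infty\leq C_M$ and $c_M\to c_\infty$. Part (iii) follows. \qed

\section{Further remarks}

\subsection{Sharpness, and another cost}

The control $\frac S{m\ell}\mathbf 1_{[0,\ell]}\Pi$ has cost $S$, and its Jost matrix (for $\omega=\frac12$) tends to $(1-S/m)I$ as $\ell\to0$. Both bounds of Proposition \ref{prop_det} are therefore sharp for every $S\leq m$.

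The factor $m$ in \eqref{limit} comes from the choice of the trace. If the cost is $\int_0^T\|U\|$ and $5\omega^2\leq M<+\infty$, then the least cost tends to $c_M$, whatever the multiplicity. The upper bound follows from \eqref{close}. The lower bound follows from Lemma \ref{lem_jost} and Proposition \ref{prop_bounded}, since $m\rho(a(U))\geq\tr a(U)$.

The controls of Theorem \ref{main_thm} (i) remain stabilizing under small symmetric perturbations, because simple multipliers of a symplectic matrix cannot leave the unit circle (see \cite{YS}). We claim no margin uniform in $T$. Already for $N=1$, the stability tongues become very narrow at long periods \cite{LT2}.

\subsection{Finite periods and the Kapitza regime}

Stabilization of several degrees of freedom by fast vibrations is classical (see \cite{Acheson,BBM}). The next bound shows that, to leading order, the saving of Theorem \ref{main_thm} does not occur in that regime.

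\begin{proposition}\label{prop_finite}
For every $T>0$,
$$
C_\infty(T)\geq\min\Big(4\omega,\ \frac{2\omega}{\sinh(\omega T)}\tr\big(\cosh(T\sqrt K)-I\big)\Big).
$$
\end{proposition}

\begin{proof}
Let $\omega=\frac12$, and let $U$ be stabilizing, of cost $S\leq2$. For $\lambda\in[0,1]$, let $G_\lambda$ be the kernel $G$ associated with $\lambda U$. By the Duhamel formula and the cyclicity of the trace,
$$
\frac d{d\lambda}\tr\Phi_{\lambda U}=-e^{T/2}\int_0^T\tr\big(G_\lambda(s+T,s)U(s)\big)\,ds\geq-2S\sinh\frac T2,
$$
where we have used Lemma \ref{lem_contr}. We integrate over $\lambda$, and use $\tr\Phi_U\leq2N$ together with the value $2\tr\cosh(T\sqrt K)$ of the trace at $\lambda=0$.
\end{proof}

Suppose that $K=\diag(\omega_j^2)>0$. One impulse per period, of strength slightly above $2\omega_j\tanh(\omega_jT/2)$, stabilizes the mode $j$, and so does a short pulse approximating it. Thus
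$$
C_\infty(T)\leq\sum_j2\omega_j\tanh(\omega_jT/2).
$$
With Proposition \ref{prop_finite}, this gives $C_\infty(T)\sim T\tr K$ as $T\to0$: at high frequency, every mode is paid for. The two bounds coincide when $K=\omega^2I$ and $N\tanh(\omega T/2)\leq2$.

\section{Applications to quantum and classical systems}

\subsection{Schr\"odinger operators with a matrix potential}

Let $U\geq0$ be a bounded, compactly supported matrix potential on $\R$, and let $-k_j^2$, with $k_j>0$, be the negative eigenvalues of $-\frac{d^2}{dt^2}-U$, counted with multiplicity. The sharp critical Lieb--Thirring inequality reads
\begin{equation}\label{HLT}
2\sum_jk_j\leq\int_\R\tr U(t)\,dt .
\end{equation}
It is due to Hundertmark, Lieb and Thomas \cite{HLT} in the scalar case, and to Hundertmark, Laptev and Weidl \cite{HLW} for matrices.

For $K=\omega^2I$, $a(U)$ is the usual Jost matrix at the energy $-\omega^2$, and its kernel is isomorphic to the corresponding eigenspace. Thus \eqref{HLT} shows that $a(U)=0$ requires $\int\tr U\geq2N\omega$. This would not suffice for Theorem \ref{main_thm}: stability only forces $a(U)$ to be almost nilpotent, and a nilpotent matrix may have a one-dimensional kernel. Proposition \ref{prop_det} gives the same sharp bound $\int\tr U\geq2N\omega$ under the sole assumption that $|\det(I-a(U))|\geq1$.

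\subsection{Several modes in a single field}

In Theorem \ref{main_thm}, all entries of $U$ can be modulated. For distinct unstable rates, two scalar controls are enough. Consider
\begin{equation}\label{two}
\ddot x+\big(u(t)I+v(t)B-K\big)x=0 .
\end{equation}
One may think of identical compasses subject to different static fields and placed in one coil. Then $u$ is proportional to the current, and $vB$ is a weak modulated coupling of fixed shape. Let $D_\varepsilon(T)$ be the infimum of $\int_0^Tu$ over all stabilizing pairs of bounded $T$-periodic functions with $0\leq u\leq M$ and $\int_0^T|v|\leq\varepsilon$.

\begin{theorem}\label{thm_two}
Let $K=\diag(\omega_1^2,\ldots,\omega_N^2)$ with $\omega=\omega_1>\cdots>\omega_N>0$. Let $2\omega^2\leq M<+\infty$, and let $B$ be symmetric with $B_{1j}\neq0$ for all $j\geq2$. Then
$$
\liminf_{T\to+\infty}D_0(T)\geq2(\omega_1+\cdots+\omega_N).
$$
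On the other hand, there exists $C>0$ such that, for every $\varepsilon\in(0,1]$,
$$
c_M-C\varepsilon\leq\liminf_{T\to+\infty}D_\varepsilon(T)\leq\limsup_{T\to+\infty}D_\varepsilon(T)\leq c_M .
$$
\end{theorem}

When the rates are close to each other and $M$ is large, an arbitrarily weak coupling thus divides the limiting cost by almost $N$, at least.

\begin{proof}
\emph{No coupling.} Let $T_n\to+\infty$, and let $u_n$ be stabilizing with $v=0$, of cost at most $c$. We shift $u_n$ as in Lemma \ref{lem_jost} and replace it by zero outside $[0,T_n]$. For $\operatorname{Re}\kappa>0$, let
$$
a_n(\kappa)=1-\frac1{2\kappa}\int u_ny,\qquad y(t)=1-\int_0^t\frac{1-e^{-2\kappa(t-s)}}{2\kappa}\,u_n(s)y(s)\,ds .
$$
This Jost function is holomorphic, it satisfies $|a_n(\kappa)-1|\leq e^{c/|\kappa|}-1$, and it vanishes exactly when $-\kappa^2$ is an eigenvalue of $-\frac{d^2}{dt^2}-u_n$. Lemma \ref{lem_jost}, applied to each scalar equation with the same shift, gives $a_n(\omega_j)\to0$ for every $j$. By Montel's theorem, a subsequence of $(a_n)$ converges locally uniformly, and the limit tends to $1$ at infinity. By Hurwitz's theorem, along this subsequence $a_n$ has zeros converging to each $\omega_j$. The claim follows from \eqref{HLT}.

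\medskip
\emph{Lower bound with coupling.} Let $(u,v)$ be stabilizing with $\int_0^Tu<c_M$. After a shift, $a(uI+vB)=o(1)$ by Lemma \ref{lem_jost}. The propagators in the proof of that lemma are uniformly bounded, so the Duhamel formula gives $a(uI)=a(uI+vB)+O(\varepsilon)$. Lemma \ref{lem_scalar} then yields $c_M-\int_0^Tu\leq C\varepsilon+o(1)$.

\medskip
\emph{Upper bound.} We take $u=M\mathbf 1_{[1,1+\ell]}$ and $v$ supported in $[0,1]$. Consider the solution equal to $e^{\omega_jt}e_j$ before the controls act, and let $X_{ij}$ be its coefficient on $e^{\omega_it}e_i$ after they have acted. In the basis of free solutions, the monodromy is
$$
\diag\big(e^{\omega_1T},\ldots,e^{\omega_NT},e^{-\omega_NT},\ldots,e^{-\omega_1T}\big)\,\hat X,
$$
where $\hat X$ does not depend on $T$ and has upper left block $X$. Let $d_k$ be the leading principal minor of order $k$ of $X$. For $k\leq N$, the sum of the principal minors of order $k$ of the monodromy is
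$$
e^{(\omega_1+\cdots+\omega_k)T}\big(d_k+o(1)\big),
$$
where the remainder tends to $0$ locally in $C^1$ with respect to $(\ell,v)$. These $N$ sums determine the characteristic polynomial, which is reciprocal.

Suppose that $(d_1,\ldots,d_N)$ vanishes at some $(\ell,v)$ and has a surjective differential there. By the inverse function theorem, for all large $T$ we can then obtain, with nearby parameters, a fixed reciprocal polynomial having distinct roots on the unit circle. It remains to find such regular zeros arbitrarily close to $(2t_1,0)$.

Set $\mu_j=\sqrt{M-\omega_j^2}$ and $\phi_j=\arctan(\omega_j/\mu_j)$. For $v=0$ the matrix $X$ is diagonal and, by the computation in \eqref{trace},
$$
X_{jj}=e^{-\omega_j\ell}\,\frac{\sin(2\phi_j-\mu_j\ell)}{\sin2\phi_j}.
$$
Let $\alpha_j$ be its value at $\ell=2t_1$. Then $\alpha_1=0$, and $\partial_\ell X_{11}\neq0$ there. For $j\geq2$ we have $\alpha_j\neq0$, because $\phi_1\leq\frac\pi4$ and
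$$
0<2\mu_jt_1-2\phi_j<2t_1\sqrt M=\frac{2\phi_1}{\cos\phi_1}<\pi .
$$
Let $\psi_i$ be the solution of $\ddot\psi+(u-\omega_i^2)\psi=0$ that equals $e^{-\omega_it}$ after the pulse. By constancy of the Wronskian, $\psi_i=\alpha_ie^{-\omega_it}+b_ie^{\omega_it}$ on $[0,1]$, and $b_1\neq0$ since $\psi_1\neq0$. By variation of constants, the derivative of $X_{ij}$ with respect to $v$ at $(2t_1,0)$ is
$$
v\longmapsto-\frac{B_{ij}}{2\omega_i}\int_0^1v(t)\psi_i(t)e^{\omega_jt}\,dt .
$$
For the entries $(1,j)$ and $(j,1)$ with $j\geq2$, the weights are nonzero multiples of
$$
e^{(\omega_1+\omega_j)t}\qquad\text{and}\qquad\alpha_je^{(\omega_1-\omega_j)t}+b_je^{(\omega_1+\omega_j)t},
$$
and these $2N-2$ functions are linearly independent. We restrict $v$ to their span. The $2N-1$ entries of the first row and first column of $X$ are then local coordinates for $(\ell,v)$.

For small $\delta\neq0$, take the point at which the first column is zero and the first row is $(0,\delta,\ldots,\delta)$. The other entries are those of $\diag(\alpha_j)$ up to $O(\delta)$. All $d_k$ vanish at this point. Expanding along the first column, we see that the Jacobian matrix of $(d_k)$ with respect to that column is triangular. Its diagonal entries are $1$ for $k=1$, and
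$$
\pm\det(X_{ij})_{1\leq i\leq k-1,\ 2\leq j\leq k}=\pm\delta\,\alpha_2\cdots\alpha_{k-1}+O(\delta^2)
$$
for $k\geq2$. They are nonzero, so the zero is regular.
\end{proof}

\subsection{Damped nonlinear systems}

Consider finally a system that is $T$-periodic in time and $C^2$ in the state, uniformly in time, with an equilibrium whose linearization is
$$
\ddot x+2\beta\dot x+(U(t)-K)x=0,\qquad\beta>0 .
$$
The function $e^{\beta t}x$ solves \eqref{dyn} with $K+\beta^2I$ in place of $K$. Set $\omega_\beta=\sqrt{\omega^2+\beta^2}$, and assume that \eqref{H} holds with $\omega_\beta$ in place of $\omega$.

For the controls of Theorem \ref{main_thm} (i), all multipliers of the damped equation have modulus $e^{-\beta T}$, so the equilibrium is locally exponentially stable. Below the threshold, (ii) provides a multiplier of modulus at least $\delta e^{(\omega_\beta-\beta)T}$, so the equilibrium is unstable for large $T$. The least cost of local asymptotic stabilization therefore tends to $mc_M$, computed with $\omega_\beta$. Without amplitude bound, this limit is $2m\sqrt{\omega^2+\beta^2}$.

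\end{document}
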